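\documentclass{siamltex}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cF}{\mathcal F}

\title{A parity law for Anderson acceleration with infinite history on linear problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask whether a long history protects Anderson acceleration against slow progress, or against convergence to a wrong solution, when the matrix of a linear problem is fixed and the starting point varies. Let $A$ be real and invertible, with minimal polynomial of degree $d$, and let $n+s<d$. We show that the worst-case factor by which GMRES reduces the residual in the $s$ steps following step $n$ depends on $n$ only through its parity. For even $n$ it is the factor obtained with no history at all. For odd $n$ it can be much smaller. Unless $A$ is skew-symmetric, Anderson acceleration with infinite history and nonzero mixing parameters follows GMRES to the solution from almost every starting point, and so obeys the same law. For almost every matrix, the steps at which it can settle on a wrong solution are either none, or all odd steps below $d$, or all steps below $d$, and a typical wrong solution is reached from at most $2^{d-2}$ starting points, which we give explicitly.
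\end{abstract}

\section{Introduction}
Anderson acceleration \cite{Ande65} speeds up a fixed point iteration by forming the combination of earlier iterates whose combined residual is smallest. Walker and Ni \cite{WaNi11} showed that on linear problems, and with infinite history, it reproduces GMRES as long as the GMRES residuals decrease strictly. Potra and Engler \cite{PoEn13} extended this to arbitrary nonzero mixing parameters and determined what happens otherwise. At the first step where GMRES stagnates, which is their index $\kappa_A$, the method settles for good on a wrong solution. Their description concerns one starting point at a time. Here we fix the matrix, vary the starting point, and ask whether the accumulated history offers any protection. If the method can fail at the first step, can it still fail at the hundredth? If the first $s$ steps can be slow, can $s$ later steps be equally slow?

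We have not found these questions in the literature. Any nonincreasing GMRES convergence curve is possible if the matrix may be chosen as well \cite{GrPS96}, but this says nothing about a given matrix. For a given matrix, stagnation during the \emph{initial} steps is studied in \cite{Meur12,SiSz08,ZaOE03}, and the worst case over the \emph{initial} steps by Faber, Liesen and Tich\'y \cite{FaLT13}, whose work is closest to ours. The one-step estimates of \cite{EiES83,ToKe15} hold at every step, but leave open whether better ones hold at later steps. Stagnation at the end of a GMRES cycle reappears at the beginning of the next \cite{DuMe20,Sood25}, so late stagnation implies that early stagnation is possible. Our concern is the converse. For finite history and affine contractions, Lerman and Zhang \cite{LeZh26} recently settled the different question of when the asymptotic factor beats the contraction constant from every starting point.

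Our main result, Theorem~\ref{t:main}, holds for every real invertible matrix and all steps below the degree $d$ of its minimal polynomial. It says that, in the worst case, an even number of GMRES steps confers no advantage on the steps that follow, and an odd number confers exactly the advantage of a single step. It applies to Anderson acceleration because the method fails only on a null set of starting points unless the matrix is skew-symmetric (Theorem~\ref{t:ae}). For almost every matrix we then find all possible values of the index (Theorem~\ref{t:index}) and the starting points that lead to a typical wrong solution (Corollary~\ref{c:basin}). The proofs rest on two ways of running GMRES backwards, one through the divisors of a polynomial and one through the transposed matrix. In the last section we consider optimized mixing parameters. Exact arithmetic is assumed throughout.

\section{GMRES and Anderson mixing}
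Let $A$ be a real invertible $N\times N$ matrix with monic minimal polynomial $\mu$ of degree $d$, and let $x^*$ be the solution of
\[
Ax+b=0 .
\]
A starting point $x_0\ne x^*$ in $\R^N$ is identified with its residual $r_0=Ax_0+b$. We write $\cK_n=\cK_n(A,r_0)={\rm Span}\{r_0,\ldots,A^{n-1}r_0\}$. The \emph{grade} $\nu=\nu(A,r_0)\le d$ is the largest dimension of these spaces. Norms are Euclidean.

Let $\Pi_n$ be the set of real polynomials $p$ of degree at most $n$ with $p(0)=1$. The GMRES iterate $x_n^G$ has the residual $r_n=p_n(A)r_0$, where $p_n$ minimizes $\|p(A)r_0\|$ over $\Pi_n$. For $n\le\nu$ this polynomial is unique, and it is characterized by
\begin{equation}\label{orth}
p_n\in\Pi_n,\qquad p_n(A)r_0\perp A\cK_n .
\end{equation}
Thus $r_n$ is a continuous rational function of $r_0$ on the open set where $\nu\ge n$. We have $r_n\ne0$ if and only if $n<\nu$. We say that GMRES \emph{stagnates at step} $k$ if $r_k=r_{k-1}\ne0$. Since $Ar_{k-1}\in A\cK_k$, this forces
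\begin{equation}\label{iso}
r_{k-1}^TAr_{k-1}=0 .
\end{equation}

\medskip
\noindent{\it Anderson acceleration with infinite history.} Given $x_0^A=x_0$ and nonzero real mixing parameters $\beta_0,\beta_1,\ldots$, for $n=0,1,\ldots$ let the \emph{prediction} $\bar x^A_{n+1}$ minimize $\|Ax+b\|$ over the affine hull of $x_0^A,\ldots,x_n^A$, and set
\[
x^A_{n+1}=\bar x^A_{n+1}+\beta_n(A\bar x^A_{n+1}+b).
\]

The \emph{index} $\kappa_A$ is the least $n$ for which $x_1^A-x_0,\ldots,x_{n+1}^A-x_0$ are linearly dependent. We use the main result of \cite{PoEn13} in the following form.

\begin{theorem}[Potra and Engler]\label{t:PE}
If GMRES does not stagnate at any step, then $\kappa_A=\nu$, $\bar x^A_{n+1}=x_n^G$ for all $n$, and $x^A_{n+1}=x^*$ for $n\ge\nu$. Otherwise $\kappa_A<\nu$ is the first step at which GMRES stagnates, and $\bar x^A_{n+1}=x^G_{\min\{n,\kappa_A-1\}}$ for all $n$.
\end{theorem}

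In the second case we say that the method \emph{fails with index} $\kappa_A$, and we call $x^G_{\kappa_A-1}$ its \emph{wrong solution}. Failure is detected by the homogeneous polynomials
\[
D_k(r)=\det\big[(A^{i-1}r)^TA^jr\big]_{i,j=1}^k,\qquad D_0=1 .
\]
In particular $D_1(r)=r^TAr$. The stagnation criterion in the next proposition is a form of a result of Brown \cite{Brow91}.

\begin{proposition}\label{p:D}
Let $0\le k\le\nu$, and let $c_k$ be the coefficient of $z^k$ in $p_k$.
\begin{enumerate}
\item[a)] $D_k(r_0)$ is a positive multiple of $(-1)^kc_k$. For $k\ge1$, GMRES stagnates at step $k$ if and only if $D_k(r_0)=0$.
\item[b)] $c_k^2\,D_{k+1}(r_0)=D_k(r_0)\;r_k^TAr_k$.
\end{enumerate}
\end{proposition}
\begin{proof}
Cramer's rule applied to (\ref{orth}) gives $c_k=(-1)^kD_k(r_0)/G$, where $G>0$ is the Gram determinant of $Ar_0,\ldots,A^kr_0$. Moreover $r_k=r_{k-1}$ if and only if $p_k\in\Pi_{k-1}$. This proves a).

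For b), let $u_1,\ldots,u_{k+1}$ be the vectors $r_0,\ldots,A^{k-1}r_0,r_k$. They arise from $r_0,\ldots,A^kr_0$ by a triangular transformation of determinant $c_k$, so $\det[u_i^TAu_j]=c_k^2D_{k+1}(r_0)$. By (\ref{orth}), the last row of this matrix is $(0,\ldots,0,r_k^TAr_k)$.
\end{proof}

Note that $D_k(r_0)=0$ for $k>\nu$, while $D_\nu(r_0)\neq0$ by a). Hence $D_d(r_0)\ne0$ if and only if $r_0$ has grade $d$.

\section{The starting points that lead to a given iterate}
For $y\in\R^N$ let
\[
\Phi_y(z)=\mu(z)\,y^TA(zI-A)^{-1}y .
\]
Since $\mu(A)=0$, this is a real polynomial of degree at most $d-1$. Its extreme coefficients are
\begin{equation}\label{coef}
\Phi_y(z)=(y^TAy)\,z^{d-1}+\cdots,\qquad \Phi_y(0)=-\mu(0)\|y\|^2 .
\end{equation}
We call $y$ \emph{regular} if $\Phi_y$ does not vanish at any eigenvalue of $A$.

\begin{proposition}\label{p:reg}
The regular vectors form the complement of the zero set of a nonzero polynomial. They all have grade $d$.
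\end{proposition}
\begin{proof}
For an eigenvalue $\lambda\in\C$ put $\mu_\lambda(z)=\mu(z)/(z-\lambda)$ and $E=\mu_\lambda(A)\ne0$. Then $AE=EA=\lambda E$ and
\begin{equation}\label{philam}
\Phi_y(\lambda)=\lambda\,y^T\mu_\lambda(A)y .
\end{equation}
A vector of grade less than $d$ is annihilated by some $\mu_\lambda(A)$, so it is not regular.

It remains to show that (\ref{philam}) does not vanish for all $y\in\R^N$. If it did, then $E^T=-E$, and transposing $EA=\lambda E$ would give $A^TE=\lambda E$. A nonzero column $u$ of $E$ would satisfy $Au=A^Tu=\lambda u$. Since $u^*Au$ and $u^*A^Tu$ are complex conjugates, $\lambda$ and $E$ would be real. But then $E^TE=-E^2=-\mu_\lambda(\lambda)E$ would have trace zero, which contradicts $E\ne0$.
\end{proof}

The next proposition shows that the initial residuals from which GMRES passes through a regular vector $y$ correspond to the real divisors of $\Phi_y$. The idea of recovering a starting vector from data prescribed at a later step goes back at least to Scott's work on the symmetric Lanczos process \cite{Scot79}.

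\begin{proposition}\label{p:back}
Let $y\in\R^N$, $y\ne0$.
\begin{enumerate}
\item[a)] If $r_n=y$, then $\Phi_y=p_nh$ for a polynomial $h$ with $\deg h\le d-1-n$.
\item[b)] Let $y$ be regular, and let $\Phi_y=ph$ with $p\in\Pi_n$ and $\deg h\le d-1-n$. Then $p(A)$ is invertible, $r_0=p(A)^{-1}y$ has grade $d$, and GMRES started from $r_0$ gives $p_n=p$ and $r_n=y$.
\end{enumerate}
\end{proposition}
\begin{proof}
In both parts $n\le d-1$. Suppose that $y=p(A)r_0$ for some polynomial $p$, and consider the polynomial $H(z)=\mu(z)\,y^TA(zI-A)^{-1}r_0$, of degree less than $d$. For large $|z|$ we have $H(z)/\mu(z)=\sum_{j\ge1}(y^TA^jr_0)z^{-j}$. Therefore
\begin{equation}\label{degH}
y\perp A\cK_n\quad\Longleftrightarrow\quad \deg H\le d-1-n .
\end{equation}
Also, $(zI-A)^{-1}(p(z)I-p(A))$ is a polynomial in $z$, so that
\begin{equation}\label{cong}
\mu\ \mbox{ divides }\ pH-\Phi_y .
\end{equation}
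In a), take $p=p_n$. By (\ref{orth}) and (\ref{degH}), $p_nH-\Phi_y$ has degree less than $d$, so it is zero by (\ref{cong}).

In b), $p$ is coprime to $\mu$. Hence $p(A)$ is invertible, and $r_0$ has the same grade as $y$. By (\ref{cong}), $\mu$ divides $p(H-h)$, so $H=h$. Now (\ref{degH}) and (\ref{orth}) give $p_n=p$.
\end{proof}

\begin{theorem}\label{t:ae}
If $A^T=-A$, then Anderson acceleration fails with index $1$ from every $x_0\ne x^*$. For every other real invertible matrix the open set
\[
\Omega=\{r_0\in\R^N\;:\;D_1(r_0)\cdots D_d(r_0)\ne0\}
\]
has a complement of measure zero. For $r_0\in\Omega$ the method reaches $x^*$, and $\bar x^A_{n+1}=x_n^G$ for all $n$.
\end{theorem}
\begin{proof}
If $A^T=-A$, then $D_1=0$. Otherwise there is a regular $y$ with $y^TAy\ne0$. By (\ref{coef}), $\Phi_y$ has degree $d-1$, so for every even $k\le d-1$ it has a divisor $p\in\Pi_k$ of degree $k$. For $r_0=p(A)^{-1}y$, Propositions \ref{p:back} and \ref{p:D} give $D_k(r_0)\ne0$, $D_{k+1}(r_0)\ne0$ and $D_d(r_0)\ne0$. Hence none of $D_1,\ldots,D_d$ is the zero polynomial. The rest follows from Proposition~\ref{p:D} and Theorem~\ref{t:PE}.
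\end{proof}

\section{Worst-case analysis of the later steps}

\begin{definition}
For $n\ge0$, $s\ge1$ and $n+s<d$, the worst-case factor of the $s$ steps following step $n$ is
\[
\Psi_{n,s}(A)=\sup\Big\{\frac{\|r_{n+s}\|}{\|r_n\|}\;:\;r_0\in\R^N,\ \nu(A,r_0)>n\Big\}.
\]
\end{definition}

Thus $\Psi_{0,s}$ is the worst-case GMRES value of \cite{FaLT13}. It is also the factor that is guaranteed if the history is discarded after step $n$. The quotient in the definition vanishes if $\nu\le n+s$ and is continuous where $\nu>n+s$. By Proposition~\ref{p:reg}, the supremum may therefore be taken over the vectors of grade $d$, or over any dense subset of them.

We first move slow progress to an earlier step. The device is to absorb a factor of $p_n$ into the initial residual, as in implicit restarting with exact shifts \cite{Morg00,Sore92}.

\begin{proposition}\label{p:early}
\begin{enumerate}
\item[a)] Let $j\le n<\nu$, and let $p_n=gh$ with $g\in\Pi_j$, $h\in\Pi_{n-j}$. Then GMRES started from $r_0'=g(A)r_0$ satisfies
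\[
r'_{n-j}=r_n,\qquad p'_{n-j}=h,\qquad \|r'_{n-j+s}\|\ge\|r_{n+s}\|\quad(s\ge1).
\]
\item[b)] Such a factorization exists if $j$ is even. It exists for $j=1$ if $n$ is odd or $A$ is symmetric. In these cases $\Psi_{n,s}(A)\le\Psi_{n-j,s}(A)$ for $n+s<d$.
\end{enumerate}
\end{proposition}
\begin{proof}
The nonzero vector $r_n=h(A)r_0'$ is orthogonal to $A\cK_{n-j}(A,r_0')\subset A\cK_n(A,r_0)$. This gives the two equalities in a). The inequality holds because $pg\in\Pi_{n+s}$ for every $p\in\Pi_{n-j+s}$.

Let $j$ be even. If $\deg p_n\le j$ we take $g=p_n$, and otherwise we take a real divisor of degree $j$. Let $j=1$. If $\deg p_n<n$ we take $g=1$, and otherwise we need a real zero of $p_n$. There is one if $n$ is odd. If $A$ is symmetric, write $p_n(z)=(1-\theta z)h(z)$ over $\C$ and put $u=h(A)r_0\neq0$. By (\ref{orth}), $(Au)^*(u-\theta Au)=0$, so $\theta$ is real. The last claim follows from a).
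\end{proof}

To move slow progress to a later step, we show that GMRES for $A^T$ can be made to run through the same residual directions in reverse order. The case $j=N-1$ below is contained in the cross equality of \cite[Lemma~2.4]{FaLT13}. An analogous reversal for Jacobi matrices appears in \cite{BoSa86}.

\begin{proposition}\label{p:rev}
Let $d=N$, and let $r_0$ have grade $N$. Let $\tilde r_j$ be the GMRES residuals for the matrix $A^T$ and the initial residual $\tilde r_0=r_{N-1}$. Then
\begin{equation}\label{rev}
\tilde r_j=\frac{\|r_{N-1}\|^2}{\|r_{N-1-j}\|^2}\;r_{N-1-j},\qquad j=0,\ldots,N-1 .
\end{equation}
Consequently $\Psi_{n,s}(A)=\Psi_{N-1-n-s,\,s}(A^T)$ for $n+s<N$.
\end{proposition}
\begin{proof}
Put $w=r_{N-1}\ne0$. By (\ref{orth}),
\begin{equation}\label{mom}
w^Tr_0=\|w\|^2,\qquad w^TA^ir_0=0\quad(1\le i\le N-1).
\end{equation}
Let $n=N-1-j$. The product of a polynomial in $\Pi_j$ and one in $\Pi_n$ lies in $\Pi_{N-1}$, so (\ref{mom}) gives
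\begin{equation}\label{pair}
\tilde r_j^Tr_n=\|w\|^2 .
\end{equation}
In particular $\tilde r_j\ne0$. Hence the spaces $U=A\cK_n(A,r_0)$ and $\tilde U=A^T\cK_j(A^T,w)$ have dimensions $n$ and $j$. By (\ref{mom}) again,
\[
U\perp\cK_{j+1}(A^T,w),\qquad \tilde U\perp\cK_{n+1}(A,r_0).
\]
Thus $U\perp\tilde U$, $\tilde r_j\perp U$ and $r_n\perp\tilde U$. By (\ref{orth}), also $r_n\perp U$ and $\tilde r_j\perp\tilde U$. So $r_n$ and $\tilde r_j$ both lie in the line $(U\oplus\tilde U)^\perp$, and (\ref{pair}) yields (\ref{rev}).

Now let $n+s<N$ and $l=N-1-n-s$. From (\ref{rev}) we get $\|\tilde r_{l+s}\|/\|\tilde r_l\|=\|r_{n+s}\|/\|r_n\|$. Hence $\Psi_{n,s}(A)\le\Psi_{l,s}(A^T)$. Exchanging $A$ and $A^T$ gives the opposite inequality.
\end{proof}

\medskip
We can now prove the parity law.

\begin{theorem}\label{t:main}
Let $A$ be a real invertible matrix with minimal polynomial of degree $d$, and let $n\ge0$, $s\ge1$, $n+s<d$.

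\smallskip
(i) If $n$ is even, then $\Psi_{n,s}(A)=\Psi_{0,s}(A)$.

\smallskip
(ii) If $n$ is odd, then $\Psi_{n,s}(A)=\Psi_{1,s}(A)$, and
\[
\Psi_{0,s+1}(A)\le\Psi_{1,s}(A)\le\Psi_{0,s}(A).
\]
The second inequality is an equality if $d-s$ is even or $A$ is symmetric.

\smallskip
(iii) If $A$ is not skew-symmetric, then Anderson acceleration with infinite history and arbitrary nonzero mixing parameters satisfies
\[
\operatorname*{ess\,sup}_{x_0\in\R^N}\ \frac{\|A\bar x^A_{n+s+1}+b\|}{\|A\bar x^A_{n+1}+b\|}
=\begin{cases}\Psi_{0,s}(A),& n\ \mbox{even},\\ \Psi_{1,s}(A),& n\ \mbox{odd}.\end{cases}
\]
\end{theorem}
\begin{proof}
Put $l=d-1-n-s$ and let $j\le l$. Assume either that $j=2$, or that $j=1$ and $l$ is odd, or that $j=1$ and $A$ is symmetric. We claim that
\begin{equation}\label{late}
\Psi_{n,s}(A)\le\Psi_{n+j,s}(A).
\end{equation}
Let $r_0$ have grade $d$, and let $B$ be the matrix of the restriction of $A$ to the invariant subspace $\cK_d(A,r_0)$ in an orthonormal basis. Then $B$ is an invertible $d\times d$ matrix with minimal polynomial of degree $d$, and it is symmetric if $A$ is. Every GMRES run for $B$ is a GMRES run for $A$. We apply Proposition~\ref{p:rev} to $B$, then Proposition~\ref{p:early} to $B^T$, and then Proposition~\ref{p:rev} once more:
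\[
\frac{\|r_{n+s}\|}{\|r_n\|}\le\Psi_{n,s}(B)=\Psi_{l,s}(B^T)\le\Psi_{l-j,s}(B^T)=\Psi_{n+j,s}(B)\le\Psi_{n+j,s}(A).
\]
Taking the supremum over $r_0$ proves (\ref{late}).

For $j=2$, (\ref{late}) and Proposition~\ref{p:early} give $\Psi_{n+2,s}=\Psi_{n,s}$ whenever $n+2+s<d$. This proves (i) and the first statement of (ii). The lower bound in (ii) follows from $\|r_1\|\le\|r_0\|$, the upper bound from Proposition~\ref{p:early}, and the cases of equality from (\ref{late}) with $n=0$ and $j=1$.

Finally, on the open set $\Omega$ of Theorem~\ref{t:ae}, which has full measure, the quotient in (iii) is the continuous function $\|r_{n+s}\|/\|r_n\|$. Its essential supremum is therefore $\Psi_{n,s}(A)$.
\end{proof}

\smallskip
In the worst case, then, the whole history is worth at most one additional step. This is consistent with superlinear convergence, because the unfavorable starting points depend on $n$, and their first $n$ steps may be very fast. The role of parity comes from real arithmetic. If initial residuals and polynomials are allowed to be complex, then Proposition~\ref{p:early} always applies with $j=1$, and Proposition~\ref{p:rev} holds with $A^*$ in place of $A^T$. The same proof then shows that the complex worst-case factor does not depend on $n$ at all.

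For real starting points the two values can be as far apart as possible. Let $A$ be orthogonal with eigenvalues $e^{\pm i\theta_1},\ldots,e^{\pm i\theta_q}$, where
\begin{equation}\label{ex}
\theta_1<\cdots<\theta_q,\qquad \theta_1<\pi/2<\theta_q,\qquad \omega=\theta_q-\theta_1<\pi/2 .
\end{equation}
For $\|r_0\|=1$ we have $\gamma_j:=r_0^TA^jr_0=\sum_iw_i\cos j\theta_i$, where $w$ can be any probability vector. Since $\gamma_1$ can vanish, $\Psi_{0,1}=1$. Let $\sigma^2$ be the variance of the numbers $\cos\theta_i$ with respect to $w$. Evaluating Gram determinants gives
\[
\frac{\|r_2\|^2}{\|r_1\|^2}=1-\tau^2,\qquad
\tau=\frac{D_2(r_0)}{1-\gamma_1^2}=\frac{\gamma_1^2-\gamma_2}{1-\gamma_1^2}=1-\frac{2\sigma^2}{1-\gamma_1^2}.
\]
Furthermore
\[
\sigma^2\le(\cos\theta_1-\gamma_1)(\gamma_1-\cos\theta_q)
=(1-\gamma_1^2)\sin^2\tfrac\omega2-\big(\gamma_1\cos\tfrac\omega2-\cos\tfrac{\theta_1+\theta_q}2\big)^2 .
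\]
Equality holds if $w$ is supported on $\{1,q\}$, and the last square vanishes for one such $w$. Hence $\min\tau=\cos\omega$ and $\Psi_{1,1}=\sin\omega$. By Theorem~\ref{t:main}, every odd step below $d=2q$ can be arbitrarily close to stagnation, whereas every even step multiplies the residual norm by at most $\sin\omega$. This bound is sharp at every even step below $d$.

When a worst-case vector for the initial steps is regular, the supremum in (i) is attained at an explicit starting point.

\begin{corollary}
Let $n$ be even and $n+s<d$. Let $v$ be a unit initial residual whose GMRES polynomial $p\in\Pi_s$ satisfies $\|p(A)v\|=\Psi_{0,s}(A)$, and assume that $v$ is regular. Then $\Phi_v=\Phi_v(0)\,pgh$ for some $g\in\Pi_n$ and $h\in\Pi_{d-1-n-s}$, and GMRES started from $r_0=g(A)^{-1}v$ gives $r_n=v$ and $r_{n+s}=p(A)v$.
\end{corollary}
\begin{proof}
By \cite[Theorem~3.5]{FaLT13}, a worst-case vector satisfies $p(A)^Tp(A)v=\Psi_{0,s}^2v$. For $y=p(A)v$ this gives $\Phi_y=\Psi_{0,s}^2\Phi_v$, so $y$ is regular. By Proposition~\ref{p:back}\,a), $\Phi_v/p$ is a polynomial of degree at most $d-1-s$. Since $n$ is even, it factors as required, by the argument of Proposition~\ref{p:early}\,b). Now apply Proposition~\ref{p:back}\,b) to $v$ with the divisor $g$, and to $y$ with the divisor $pg$.
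\end{proof}

\section{The possible values of the index}
Let $\cF(A)\subset\{1,\ldots,d-1\}$ be the set of indices with which Anderson acceleration fails for some starting point. Theorem~\ref{t:main} does not determine this set. A supremum equal to $1$ need not be attained, and stagnation at step $k$ might always be preceded by stagnation at an earlier step. We deal with the first point by finding sign changes of $D_k$, and with the second by showing that the $D_k$ are usually coprime.

\begin{proposition}\label{p:sign}
\begin{enumerate}
\item[a)] If $D_k$ takes a negative value for some even $k<d$, then so does $D_2$.
\item[b)] If $D_1$ takes both signs, then so does $D_{d-1}$.
\item[c)] If $d\ge3$ and $D_2$ takes a negative value, then each of $D_1,\ldots,D_{d-1}$ takes both signs.
\item[d)] If $D_1$ takes both signs, then so does $D_k$ for every odd $k<d$.
\end{enumerate}
\end{proposition}
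\begin{proof}
We use throughout that $D_k(r_0)$ has the sign of $(-1)^kc_k$.

For a), choose $r_0$ of grade $d$ with $D_k(r_0)<0$. Then $p_k$ has even degree and a negative leading coefficient, so it has a positive and a negative zero. It therefore has a divisor $h\in\Pi_2$ whose coefficient of $z^2$ is negative. By Proposition~\ref{p:early}\,a), $h=p_2'$ for some $r_0'$, and $D_2(r_0')<0$.

For b), let $y$ be regular. By Proposition~\ref{p:back}\,b), $\Phi_y/\Phi_y(0)$ occurs as $p_{d-1}$. By (\ref{coef}) and the density of the regular vectors, its coefficient of $z^{d-1}$ takes both signs.

For c), let $r_0$ have grade $d$ and $D_2(r_0)<0$. Then $p_2$ has a positive and a negative zero. Each of its two linear factors occurs as $p_1'$ by Proposition~\ref{p:early}\,a). So $D_1$ takes both signs, and by b) so does $D_{d-1}$.

The polynomial $R(y)=y^TAy\prod_\lambda\Phi_y(\lambda)$, where $\lambda$ runs over the eigenvalues, is then nonzero. By Proposition~\ref{p:back}\,b), every $y$ with $R(y)\ne0$ equals $r_2$ for some initial residual of grade $d$. Hence $R(r_2)$ is a nonzero rational function of $r_0$. After a small perturbation of $r_0$ we may thus assume that $y=r_2$ is regular and $\deg\Phi_y=d-1$. Recall that $p_2$ divides $\Phi_y$.

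A real polynomial of degree at least $3$ that does not vanish at $0$ has a pair of nonreal conjugate zeros or two real zeros of the same sign, counted with multiplicity. By removing such pairs repeatedly, we see that a polynomial in $\Pi_m$ of degree $m$ has, for every even $j<m$, a divisor in $\Pi_j$ whose coefficient of $z^j$ is positive. Let $1\le k\le d-2$. If $k$ is even, let $g$ be either $1$ or $p_2$. If $k$ is odd, let $g\in\Pi_1$ be either linear factor of $p_2$. Applying the last observation to $\Phi_y/(\Phi_y(0)g)$ with $j=k-\deg g$, we obtain a divisor of $\Phi_y$ in $\Pi_k$, of degree $k$, whose leading coefficient has the same sign as that of $g$. It occurs as $p_k$ by Proposition~\ref{p:back}\,b). The two choices of $g$ give opposite signs, which proves c).

In d) we may assume that $k\ge3$ and, by c), that $D_2\ge0$. Then $D_{k-1}\ge0$ by a). Let $y$ be regular with $y^TAy\ne0$. A real divisor of $\Phi_y$ of degree $k-1$ provides an $r_0$ with $r_{k-1}=y$ and $c_{k-1}\ne0$, hence with $D_{k-1}(r_0)>0$. By Proposition~\ref{p:D}\,b), $D_k(r_0)$ has the sign of $y^TAy$, which we are free to choose.
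\end{proof}

\begin{definition}
The invertible matrix $A$ is nondegenerate if it has eigenvectors $v_1,\ldots,v_d\in\C^N$, belonging to distinct eigenvalues $\lambda_1,\ldots,\lambda_d$, such that no principal minor of $\Gamma=[v_i^Tv_j]$ vanishes.
\end{definition}

We shall use the following facts from real algebraic geometry \cite[Chapter~2 and Theorem~4.5.1]{BoCR98}. A semialgebraic set with empty interior is nowhere dense and has measure zero. Semialgebraic maps do not increase dimension. The common zeros in $\R^N$ of two coprime polynomials form a set of dimension at most $N-2$. If an irreducible real polynomial $F$ takes both signs, then its real zero set has dimension $N-1$, and every polynomial vanishing on this set is divisible by $F$.

If $A$ is diagonalizable over $\R$, then $\Gamma$ can be taken positive definite, so $A$ is nondegenerate. Moreover, almost every matrix is nondegenerate. The exceptions form a semialgebraic set, so it suffices to approximate a matrix $A$ with $N$ distinct nonzero eigenvalues by nondegenerate ones. If $V$ is an eigenvector matrix of $A$, then $XV$ is one of $XAX^{-1}$. Each principal minor of $V^TX^TXV$ is a polynomial in $X$ that equals $1$ at $X=V^{-1}$. Hence there are real $X$ arbitrarily close to $I$ at which none of these minors vanishes.

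\begin{proposition}\label{p:coprime}
If $A$ is nondegenerate, then $D_1,\ldots,D_d$ are pairwise coprime.
\end{proposition}
\begin{proof}
We use a Newton polytope argument in the manner of Ostrowski. For a polynomial $F$ on $\C^N$ write $\hat F(\xi)=F(\sum_i\xi_iv_i)$. The Cauchy--Binet formula gives
\[
\hat D_k(\xi)=\sum_{|I|=|J|=k}\Delta_I\Delta_J\,\lambda^J\det\Gamma_{IJ}\;\xi^I\xi^J ,
\]
where $\xi^I=\prod_{i\in I}\xi_i$, $\lambda^J=\prod_{i\in J}\lambda_i$, and $\Delta_I\ne0$ is the Vandermonde determinant of $(\lambda_i)_{i\in I}$. The coefficient of each $(\xi^I)^2$ is nonzero. So for any ordering of the variables, the lexicographically leading monomial of $\hat D_k$ is $(\xi^I)^2$, where $I$ consists of the first $k$ variables.

If a product has the same leading monomial for two orderings, then so does each factor. Indeed, with respect to the first ordering, the second leading monomial of each factor is at most the first one, and the products of these monomials agree.

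Suppose that $F$ is a nonconstant common factor of $D_j$ and $D_k$, where $j<k\le d$. Then $F$ is homogeneous, and $\hat F$ is nonzero and homogeneous of positive degree. Exchanging two neighboring variables in an ordering preserves the leading monomial of at least one of $\hat D_j$ and $\hat D_k$, and hence that of $\hat F$. So $\hat F$ has the same leading monomial for all orderings. This monomial divides $(\xi^I)^2$ for every $I$ with $|I|=j<d$, so it equals $1$. This is a contradiction.
\end{proof}

\begin{theorem}\label{t:index}
Let $A$ be a real invertible matrix.

\smallskip
(i) If $A+A^T$ is definite, then $\cF(A)=\emptyset$.

\smallskip
(ii) If $A$ is nondegenerate, $A+A^T$ is indefinite, and GMRES does not stagnate at step $2$ for any starting point, then
\[
\cF(A)=\{k\;:\;1\le k<d,\ k\ \mbox{odd}\}.
\]

(iii) If $A$ is nondegenerate, $d\ge3$, and $D_2$ takes a negative value, then
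\[
\cF(A)=\{1,2,\ldots,d-1\}.
\]

Almost every real $N\times N$ matrix satisfies one of these three hypotheses. Case (ii) requires $d$ to be even. For even $N\ge4$, each case occurs on a nonempty open set of matrices.
\end{theorem}
\begin{proof}
Part (i) is classical and follows from (\ref{iso}).

Let $A$ be nondegenerate, and suppose that $D_k$ takes both signs, where $k<d$. Then so does one of its irreducible real factors $F$. By Proposition~\ref{p:coprime}, $F$ does not divide the product of the $D_j$ with $j\le d$, $j\ne k$. So $F$ has a real zero $r_0$ at which this product is nonzero. This vector has grade $d$, and GMRES stagnates at step $k$ and at no other step. Hence $k\in\cF(A)$. Together with Proposition~\ref{p:sign}, this proves (iii) and shows that in case (ii) all odd $k<d$ belong to $\cF(A)$.

If GMRES stagnates at an even step $k$, then Proposition~\ref{p:early}, with $n=k-1$, $j=k-2$ and $s=1$, provides a starting point for which it stagnates at step $2$. This completes the proof of (ii). If $d$ were odd in case (ii), then Proposition~\ref{p:sign}\,b) would put the even number $d-1$ into $\cF(A)$, which is impossible.

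For almost every $A$ we have $d=N$, $A$ is nondegenerate, and $A+A^T$ is nonsingular. If such a matrix satisfies none of the three hypotheses, then GMRES can stagnate at step $2$, so that $d\ge3$. Hence $A$ belongs to the semialgebraic set $\mathcal B$ of matrices for which $D_2\ge0$ everywhere and $D_2(r)=0$ for some $r$ with $r,Ar$ linearly independent. Given $A\in\mathcal B$ and such an $r$, choose $u$ with $u^Tr=0$ and $u^TAr=1$. Replacing $A$ by $A+t\,ru^T$ changes $D_2(r)$ to
\[
t\,\big((r^TAr)^2-\|r\|^2\|Ar\|^2\big),
\]
which is negative for $t>0$. So $\mathcal B$ has empty interior, and therefore measure zero.

Finally, the nondegenerate matrices contain an open dense set. Case (i) occurs near $I$. Case (ii) occurs near the matrices (\ref{ex}) with $q=N/2$, for which $D_2$ is positive on the unit sphere. Case (iii) occurs near an invertible indefinite diagonal matrix with distinct entries, for which $D_2$ is negative at the sum of two eigenvectors with eigenvalues of opposite signs.
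\end{proof}

\smallskip
Some exceptions are unavoidable. For the cyclic permutation matrix of order $4$, which belongs to the family of examples in \cite{PoEn13}, we have $\cF(A)=\{1,2\}$. The residuals $(1,0,0,0)^T$ and $(2,2,1,0)^T$ give the indices $1$ and $2$. Suppose that the method failed with index $3$, and let $y=r_2\ne0$. By (\ref{iso}) and $A^3=A^T$, we would have $\Phi_y(z)=(y^TA^2y)z^2+\|y\|^2$. Since $p_2$ has degree $2$ and divides $\Phi_y$, it would be of the form $1+cz^2$. Then $0=y^TAr_0=(1+c)D_1(r_0)$ gives $c=-1$, and $y^TA^2r_0=0$ gives $r_0^TA^2r_0=\|r_0\|^2$. Thus $A^2r_0=r_0$ and $y=0$, a contradiction.

We turn to the wrong solutions themselves. By (\ref{iso}), their residuals lie on the quadric $Q=\{y\in\R^N:y^TAy=0\}$. Conversely, every $x\ne x^*$ with residual on $Q$ is the wrong solution for $x_0=x$. If $A+A^T$ is indefinite, then $Q$ has dimension $N-1$.

\begin{corollary}\label{c:basin}
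Let $A$ be nondegenerate and $A+A^T$ indefinite. For all $y=Ax+b\in Q$ outside a semialgebraic set of dimension at most $N-2$, the starting points with wrong solution $x$ are exactly
\[
x_0=x^*+p(A)^{-1}(x-x^*),
\]
where $p$ runs over the real divisors of $\Phi_y$ with $p(0)=1$. The index at $x_0$ is $1+\deg p$. There are at most $2^{d-2}$ such points. If $A$ is symmetric, there are exactly $2^{d-2}$, and $\binom{d-2}{k-1}$ of them have index $k$.
\end{corollary}
\begin{proof}
We first show that $D_1$ is coprime to each form $y\mapsto\Phi_y(\lambda_i)$. By (\ref{philam}), for $y=\sum_l\xi_lv_l$ this form is a nonzero multiple of $\xi_i\,v_i^Ty$. A common factor would therefore force $\hat D_1$ to vanish on one of the hyperplanes $\xi_i=0$ and $v_i^Ty=0$. Let $l\ne i$. The first hyperplane contains $v_l$, and the second contains $u=v_l-(\Gamma_{il}/\Gamma_{ii})v_i$. But
\[
D_1(v_l)=\lambda_l\Gamma_{ll}\ne0,\qquad D_1(u)=\lambda_l(\Gamma_{ll}-\Gamma_{il}^2/\Gamma_{ii})\ne0 .
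\]
So the vectors in $Q$ that are not regular form a set of dimension at most $N-2$, which we discard. For $j<k<d$ we also discard the image of $\{D_j=D_k=0,\ D_d\ne0\}$ under the map $r_0\mapsto r_{k-1}$. By Proposition~\ref{p:coprime}, it too has dimension at most $N-2$.

Let $y$ be one of the remaining vectors. By Proposition~\ref{p:back}\,a), every starting point with wrong solution $x$ has the stated form. Conversely, let $p$ be a divisor of degree $k-1$. Since $\deg\Phi_y\le d-2$, Proposition~\ref{p:back}\,b) applies with $n=k-1$ and with $n=k$. Thus $r_{k-1}=r_k=y$, and by the choice of $y$ there is no earlier stagnation. Different divisors give different starting points because $r_0$ has grade $d$, and there are at most $2^{d-2}$ divisors.

If $A$ is symmetric, then $\Phi_y(z)/\mu(z)=\sum_i\lambda_iw_i/(z-\lambda_i)$ with all $w_i>0$. This function has a zero in each of the $d-2$ intervals between consecutive eigenvalues of equal sign. So $\Phi_y$ has $d-2$ simple real zeros, and the count follows.
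\end{proof}

\section{Optimized mixing parameters}
In the optimized method of \cite{PoEn13}, whose iterates and predictions carry the superscript $A*$, the parameter $\beta_n^*$ minimizes $\|Ax^{A*}_{n+1}+b\|$. If the prediction $\bar x^{A*}_{n+1}$ has the residual $y\ne0$, then $\beta_n^*=-y^TAy/\|Ay\|^2$. We compare this method with simple mixing, $x\mapsto x+\beta(Ax+b)$, which uses no history. With the best fixed $\beta$, simple mixing has the worst-case factor
\[
\rho=\min_{\beta\in\R}\|I+\beta A\| .
\]
It is known that $\rho=\Psi_{0,1}(A)$ \cite{GrGu94,Joub94}.

\begin{theorem}
Let $A$ be real, invertible and not skew-symmetric. Let $n\le d-2$ be even, and let $\varepsilon>0$. Then there is a nonempty open set of starting points from which the optimized method reaches $x^*$ and
\[
(\rho-\varepsilon)\|A\bar x^{A*}_{n+1}+b\|<\|A\bar x^{A*}_{n+2}+b\|\le\|Ax^{A*}_{n+1}+b\|\le\rho\,\|A\bar x^{A*}_{n+1}+b\| .
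\]
\end{theorem}
\begin{proof}
Let $r_0\in\Omega$. By Proposition~\ref{p:D}, $r_j^TAr_j\ne0$ for $j<d$. If $\beta_0^*,\ldots,\beta_{j-1}^*$ are nonzero, then $\bar x^{A*}_{j+1}=x_j^G$ by Theorem~\ref{t:PE}, and hence $\beta_j^*\ne0$ provided that $j<d$. By induction, $\bar x^{A*}_{j+1}=x_j^G$ for all $j\le d$, so the method reaches $x^*$.

The second and third inequalities follow from the minimization properties of $\bar x^{A*}_{n+2}$ and $\beta_n^*$. The first holds on a nonempty open subset of $\Omega$, because $\|r_{n+1}\|/\|r_n\|$ is continuous there and has supremum $\rho$ by Theorem~\ref{t:main}.
\end{proof}

\smallskip
Thus at every odd step below $d$ there are starting points for which the optimized parameter, followed by minimization over the entire history, gains arbitrarily little over one step of simple mixing with the best fixed parameter.

\end{document}
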